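\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbf E}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Polynomials in elliptic matrices that forget the correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Brown measure of a product of two or more free elliptic elements does not depend on their correlation parameters. We find all finite sets of monomials for which this persists. If no reduced word in the subgroup of the free group generated by the monomials contains the square of a letter, then every linear combination of them has a Brown measure independent of the correlations. Otherwise almost no complex linear combination does. For homogeneous polynomials with positive coefficients the criterion has no exceptions. We also show that the logarithmic potential is plurisubharmonic in the correlations. Consequently, for every homogeneous polynomial, scaling up the correlations never decreases the absolute moments of the Brown measure or the radius of its support.
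\end{abstract}

\maketitle

\section{Introduction}

In an \emph{elliptic matrix} the entries in positions $(i,k)$ and $(k,i)$ have correlation $\rho$. The limiting spectral distribution (LSD) is uniform on an ellipse, from which $\rho$ can be read off. Burda, Janik and Waclaw \cite{BJW} discovered that this information is lost when two or more independent elliptic matrices are multiplied: the LSD of the product is the same for all correlations. O'Rourke, Renfrew, Soshnikov and Vu \cite{ORSV} proved this for $|\rho|<1$; see also \cite{GNT}. Adhikari and Bose \cite{AB} obtained the corresponding statement for the Brown measure. They also introduced \emph{generalised} elliptic matrices, whose correlations vary with the position, and left their joint behaviour open.

We ask how far this universality extends. Which non-commutative polynomials forget the correlations?

Recent work of Han \cite{Han1,Han2} and of Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{CKMYZ} identifies the LSD of a general polynomial with a Brown measure for several ensembles. In particular \cite{CKMYZ} treats all polynomials in independent GUE matrices, and hence in complex Gaussian elliptic matrices. So the question is one about Brown measures. These are rarely explicit, and the convergence theorems do not tell us when two of them coincide.

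The answer comes from combinatorial group theory. Regard the monomials of the polynomial as elements of a free group. We say that they have a \emph{hidden square} if some reduced word in the subgroup they generate contains the square of a letter. Without a hidden square, every choice of coefficients forgets the correlations. With one, almost no choice does. This is Theorem \ref{thm:dichotomy}. The first half is elementary, and in $*$-distribution it holds for completely arbitrary patterns of correlation (Theorem \ref{thm:matrix}).

The second half is harder, because different $*$-distributions can have the same Brown measure. For example, let
\begin{equation}\label{eq:example}
P=x_4(x_1x_2+x_3x_2+x_3x_1).
\end{equation}
No power of $P$ contains two equal adjacent letters, so neither the traces nor the $L^2$-norms of its powers depend on the correlations. But
\[
(x_4x_1x_2)(x_4x_3x_2)^{-1}(x_4x_3x_1)=x_4x_1^2,
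\]
and we shall see that the Brown measure does depend on them. For positive coefficients we detect a hidden square, however deeply it is hidden, in a Taylor coefficient of the logarithmic potential at the right edge of the spectrum. This needs an irreducibility condition, which can be dropped for homogeneous polynomials (Theorem \ref{thm:positive}).

We also determine the direction in which correlations act. For every polynomial, even with matrix coefficients, the logarithmic potential is jointly plurisubharmonic in the spectral parameter and the correlations. For homogeneous polynomials it follows that the uncorrelated model has the smallest absolute moments. Moreover, if the correlations do not change the distribution of the modulus, then they do not change the Brown measure at all (Theorem \ref{thm:psh}).

Several ideas come from earlier work. The pairing argument for Theorem \ref{thm:matrix} is in the spirit of \cite{NS97} and \cite{AB}. Linearization was applied to Brown measures in \cite{BSS}. Hamilton--Jacobi equations for regularized determinants were developed in \cite{DHK,HH}, and the dependence on an elliptic parameter is studied in \cite{HH,Zhong}. Dyson equations and transfer operators are used near and outside the spectral edge in \cite{AK,EKR,Miyagawa}.

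Section \ref{sec:pre} fixes notation and collects known facts, and Section \ref{sec:results} contains the statements. The four theorems are proved, in order, in Sections \ref{sec:matrix}--\ref{sec:dichotomy}.

\section{Preliminaries}\label{sec:pre}

Let $(\mathcal A,\vp)$ be a von Neumann algebra with a faithful normal tracial state, containing $*$-free standard circular elements $c=(c_1,\dots,c_m)$. Let $\D$ be the open unit disc. For $\rho\in\overline\D^m$ put
\[
e_j=\alpha_jc_j+\frac{\rho_j}{2\alpha_j}c_j^*,\qquad
\alpha_j=\Big(\frac{1+\sqrt{1-|\rho_j|^2}}2\Big)^{1/2}.
\]
Then $e=(e_1,\dots,e_m)$ are free \emph{elliptic elements}, with $\vp(e_je_j^*)=1$ and $\vp(e_j^2)=\rho_j$. They are norm continuous in $\rho\in\overline\D^m$ and real analytic in $\rho\in\D^m$. For $\rho_j=1$, $e_j$ is semi-circular.

A \emph{monomial} is a word in $x_1,\dots,x_m$, and $|w|$ denotes its length. A \emph{polynomial} is a linear combination of monomials, so it involves no adjoints. It is \emph{irreducible} if it is non-constant and is not a product of two non-constant polynomials. Throughout, $S$ is a finite non-empty set of non-empty monomials. An \emph{$S$-word} is a concatenation of elements of $S$ and their adjoints.

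Consider a word in the letters $x_j,x_j^*$. A pair partition of its letters is \emph{admissible} if it is non-crossing and joins only letters with the same index $j$. A pair is \emph{like} if it joins $x_j$ to $x_j$ or $x_j^*$ to $x_j^*$, and \emph{unlike} otherwise.

\begin{fact}[{\cite[Lecture 8]{NS}}]\label{ft:wick}
For a word $g$ in the $x_j,x_j^*$, the moment $\vp(g(e))$ is the sum over admissible pairings of the product of the weights of the pairs. An unlike pair has weight $1$. A like pair has weight $\rho_j$ if unstarred and $\bar\rho_j$ if starred.
\end{fact}

\begin{fact}[Bo\.zejko's inequality; see \cite{BS}]\label{ft:boz}
The monomials $w(c)$ are orthonormal in $L^2(\vp)$, and
\[
\Big\|\sum_{|w|=N}a_ww(c)\Big\|\le(N+1)\Big(\sum_{|w|=N}|a_w|^2\Big)^{1/2}.
\]
\end{fact}

We apply $\vp$ to matrices over $\mathcal A$ entry by entry.

\begin{fact}[Schwinger--Dyson equation]\label{ft:SD}
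Let $s_i$ be free standard semi-circular elements and $B_i$ square scalar matrices. Suppose $\mathbf L=B_0-\sum_{i\ge1}B_i\otimes s_i$ is invertible, and let $M=\vp(\mathbf L^{-1})$. Then $\vp(s_i\mathbf L^{-1})=MB_iM$. Hence
\[
(B_0-\Sigma(M))M=1,\qquad\text{where }\Sigma(M)=\sum_{i\ge1}B_iMB_i.
\]
\end{fact}

To check this standard identity, realize the $s_i$ on the full Fock space, with vacuum projection $\Pi$ and right annihilation operators $r_i^*$. Then $[r_i^*,s_k]=\delta_{ik}\Pi$, so $[r_i^*,\mathbf L^{-1}]=\mathbf L^{-1}(B_i\otimes\Pi)\mathbf L^{-1}$. Now take vacuum expectations.

We use Fact \ref{ft:SD} with $\sum B_i\otimes s_i=\diag(X,X^*)$, where $X=\sum_jT_j\otimes e_j$ for scalar matrices $T_j$. In this case
\begin{equation}\label{eq:Sigma}
M=\begin{pmatrix}G&V\\-V'&G'\end{pmatrix},\qquad
\Sigma(M)=\sum_j\begin{pmatrix}\rho_jT_jGT_j&T_jVT_j^*\\-T_j^*V'T_j&\bar\rho_jT_j^*G'T_j^*\end{pmatrix}.
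\end{equation}
We also need the following formula, valid for any $L$ and $\eta>0$:
\begin{equation}\label{eq:inverse}
\begin{pmatrix}L&-\eta\\\eta&L^*\end{pmatrix}^{-1}
=\begin{pmatrix}L^*(LL^*+\eta^2)^{-1}&\eta(L^*L+\eta^2)^{-1}\\-\eta(LL^*+\eta^2)^{-1}&L(L^*L+\eta^2)^{-1}\end{pmatrix}.
\end{equation}

The Fuglede--Kadison determinant \cite{FK} is given by the decreasing limit
\[
\log\Delta(a)=\lim_{\eta\downarrow0}\tfrac12\vp(\log(a^*a+\eta^2)).
\]
For $q\times q$ matrices over $\mathcal A$ we use the state $q^{-1}\Tr\vp$.

\begin{fact}[\cite{FK,Brown}]\label{ft:brown}
The determinant is multiplicative and equals $1$ on unipotent elements. There is a unique compactly supported probability measure $\mu_a$, the \emph{Brown measure}, such that
\[
\log\Delta(z-a)=\int\log|z-\zeta|\,d\mu_a(\zeta)\qquad\text{for all }z\in\C.
\]
For a polynomial $f$ in one variable, $\mu_{f(a)}$ is the image of $\mu_a$ under $f$.
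\end{fact}

We write $\mu_P^\rho$ for the Brown measure of $P(e)$, and $U_P(z,\rho)=\log\Delta(z-P(e))$.

Finally we fix a linearization. For $p\in\C^S$ let $P=\sum_{w\in S}p_ww$. Let $I$ be the set of proper prefixes of words of $S$, including the empty word $o$. Define $I\times I$ matrices $T_j=T_j(p)$ by
\begin{equation}\label{eq:T}
(T_j)_{u,ux_j}=1\ \text{ if }ux_j\in I,\qquad (T_j)_{u,o}=p_{ux_j}\ \text{ if }ux_j\in S,
\end{equation}
all other entries being zero. For a monomial $w$, let $T_w$ be the corresponding product of the $T_j$, and put $X=\sum_jT_j\otimes e_j$. The restrictions of the $T_j$ to $I\setminus\{o\}$ are strictly upper triangular. The paths from $o$ that end at their first return to $o$ spell the words of $S$. Therefore \emph{the Schur complement of $1-X$ at the entry $(o,o)$ is $1-P(e)$.}

\section{Main results}\label{sec:results}

\begin{definition}
A polynomial $P$ \emph{forgets the correlations} if $\mu_P^\rho=\mu_P^0$ for all $\rho\in[-1,1]^m$. The set $S$ has a \emph{hidden square} if the subgroup that it generates in the free group on $x_1,\dots,x_m$ has an element whose reduced word contains $x_jx_j$ for some $j$.
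\end{definition}

\begin{remark}
Stallings folding \cite{Stallings} decides whether there is a hidden square. Draw the words of $S$ as directed labelled cycles through a common vertex. Repeatedly identify two edges with the same label and the same tail, or the same label and the same head. The reduced words of the subgroup are the labels of the non-backtracking closed paths at the base vertex of the final graph. This graph is strongly connected. So there is a hidden square exactly when some vertex has an incoming and an outgoing edge with the same label.

Thus $\{x_1\cdots x_k\}$ has a hidden square only for $k=1$, which accounts for the restriction $k\ge2$ in \cite[Theorem 5]{AB}. There is none for $\{x_1x_2x_1x_3\}$. There is none for the set of all words $x_{k+1}x_{\sigma(1)}\cdots x_{\sigma(k)}$, with $\sigma$ a permutation of $\{1,\dots,k\}$. There is one for $\{x_1x_2,x_2x_3\}$.
\end{remark}

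The first theorem allows the following random matrices.

\begin{assumption}\label{assu}
For each $n$, the $n\times n$ matrices $A_n^{(1)},\dots,A_n^{(m)}$ are independent. Within each matrix, the diagonal entries and the pairs $(a_{ik},a_{ki})$, $i<k$, are independent. The entries are real or complex, with $\E a_{ik}=0$ and $\E|a_{ik}|^2=1$, and their moments of each order are uniformly bounded.
\end{assumption}

Nothing is assumed about the correlations $\E[a_{ik}a_{ki}]$. They may depend in any way on $i$, $k$, $n$ and the matrix. In particular the tuple $\bar A_n=(n^{-1/2}A_n^{(j)})_{j\le m}$ need not converge in $*$-distribution.

\begin{theorem}\label{thm:matrix}
Suppose $S$ has no hidden square. Then $(w(e))_{w\in S}$ and $(w(c))_{w\in S}$ have the same joint $*$-distribution for every $\rho\in\overline\D^m$. Under Assumption \ref{assu}, $(w(\bar A_n))_{w\in S}$ converges to $(w(c))_{w\in S}$ in $*$-distribution with respect to $\frac1n\E\Tr$.
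\end{theorem}

The second theorem places no condition on the monomials.

\begin{theorem}\label{thm:psh}
Let $P$ be a polynomial with coefficients in $M_q(\C)$.
\begin{enumerate}
\item[(i)] The function $U_P$ is plurisubharmonic on $\C\times\D^m$.
\end{enumerate}
Suppose in addition that $P$ is homogeneous of degree $d\ge1$, and let $\rho\in\overline\D^m$.
\begin{enumerate}
\item[(ii)] For each $a>0$, $\int\log^+(|z|/a)\,d\mu_P^{\lambda\rho}(z)$ is non-decreasing in $\lambda\in[0,1]$. So are $\int|z|^\beta\,d\mu_P^{\lambda\rho}(z)$ for $\beta>0$, and the largest modulus in the support of $\mu_P^{\lambda\rho}$.
\item[(iii)] If $|z|$ has the same distribution under $\mu_P^\rho$ and $\mu_P^0$, then $\mu_P^{\lambda\rho}=\mu_P^0$ for all $\lambda\in[0,1]$.
\end{enumerate}
\end{theorem}

Next comes the converse of Theorem \ref{thm:matrix} for Brown measures, when the coefficients are positive.

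\begin{theorem}\label{thm:positive}
Suppose $S$ has a hidden square. Let $P=\sum_{w\in S}p_ww$ with all $p_w>0$, and let $\rho\in(0,1]^m$.
\begin{enumerate}
\item[(i)] Let $z_+$ be the spectral radius of $P(c)$. If $z_+-P$ is irreducible, then $\mu_P^{\lambda\rho}\ne\mu_P^0$ for all sufficiently small $\lambda>0$.
\item[(ii)] If $P$ is homogeneous, then $|z|$ has different distributions under $\mu_P^\rho$ and $\mu_P^0$. No irreducibility is needed here.
\end{enumerate}
\end{theorem}

Take $\rho=(1,\dots,1)$ in Theorems \ref{thm:matrix} and \ref{thm:positive}(ii). A homogeneous polynomial with positive coefficients then has the same Brown measure in free semi-circular elements as in free circular elements if and only if its monomials have no hidden square. Part (ii) also covers the example \eqref{eq:example}.

The last theorem is the classification.

\begin{theorem}\label{thm:dichotomy}
Let $S$ be any finite non-empty set of non-empty monomials.
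\begin{enumerate}
\item[(i)] If $S$ has no hidden square, then $\sum_{w\in S}p_ww$ forgets the correlations for every $p\in\C^S$.
\item[(ii)] If $S$ has a hidden square, then the $p\in\C^S$ for which it forgets the correlations form a Lebesgue null set.
\end{enumerate}
\end{theorem}

The null set in (ii) can contain vectors with no zero coordinate; see Remark \ref{rem:exception}. We do not describe it completely. We also do not know whether irreducibility is needed in Theorem \ref{thm:positive}(i).

\section{Proof of Theorem \ref{thm:matrix}}\label{sec:matrix}

One lemma translates the group-theoretic condition into a statement about pairings. We prove it after the theorem.

\begin{lemma}\label{lem:pairing}
The set $S$ has a hidden square if and only if some $S$-word has an admissible pairing with a like pair.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Let $g$ be an $S$-word of length $N$. By Lemma \ref{lem:pairing} and Fact \ref{ft:wick}, $\vp(g(e))$ is the number of admissible pairings of $g$, whatever $\rho$ is. This proves the first claim.

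Expand $\frac1n\E\Tr g(\bar A_n)$ as $n^{-N/2-1}$ times a sum over closed walks of length $N$ on $\{1,\dots,n\}$. A walk contributes only if it uses each of its undirected edges at least twice. It then visits at most $N/2+1$ vertices. By the moment bounds, walks that visit fewer vertices contribute $O(n^{-1/2})$ in total.

Each remaining walk goes around a tree, crossing every edge once in each direction. Matching the two crossings gives a non-crossing pairing of $g$, and each such pairing arises from $(1+o(1))n^{N/2+1}$ walks. The expectation attached to the walk factorizes over the pairs, and it vanishes unless the pairing is admissible. If it is admissible, all pairs are unlike by Lemma \ref{lem:pairing}. Every factor is then of the form $\E|a_{ik}|^2=1$. So the limit is again the number of admissible pairings.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairing}]
Identify $x_j^*$ with $x_j^{-1}$. A word is trivial in the free group exactly when it has an admissible pairing with only unlike pairs.

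Suppose the reduced form of an $S$-word $g$ contains $x_jx_j$. Then $g=ax_jvx_jb$ with $v$ trivial. In $gg^*$, join the two displayed letters $x_j$ and pair off $v$. Do the same with their mirror images in $g^*$, and join each letter of $a$ and $b$ to its mirror image. This pairing is admissible and has like pairs.

Conversely, take a like pair of minimal span in an admissible pairing of an $S$-word. Passing to the adjoint if necessary, it gives a subword $x_jvx_j$. By minimality $v$ is trivial. The two letters $x_j$ lie in unstarred factors of the $S$-word, possibly the same one. The part of the $S$-word running from the first of these factors to the second is $ax_jvx_jb$, where $a$ and $b$ are monomials. Its reduced form is $ax_jx_jb$.
\end{proof}

\section{Proof of Theorem \ref{thm:psh}}\label{sec:psh}

The theorem follows from a statement about linear pencils.

\begin{lemma}\label{lem:psh}
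Fix $\eta>0$ and $T_1,\dots,T_m\in M_N(\C)$, and let $L=T_0-\sum_jT_j\otimes e_j$. Then
\[
\Phi_\eta(T_0,\rho)=\Tr\vp\big(\log(L^*L+\eta^2)\big)
\]
is plurisubharmonic on $M_N(\C)\times\D^m$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:psh}]
(i) Linearize $P-P(0)$ by \eqref{eq:T}, with $q\times q$ blocks as entries. Let $T_0(z)$ be the identity with its $(o,o)$ block replaced by $z-P(0)$. Multiplying $L$ on both sides by unipotent matrices turns it into a block diagonal matrix, whose blocks are $z-P(e)$ and a unipotent matrix. By Fact \ref{ft:brown},
\[
\Phi_\eta(T_0(z),\rho)\downarrow 2q\,U_P(z,\rho)\qquad\text{as }\eta\downarrow0.
\]
The limit is finite for large $|z|$, so it is plurisubharmonic by Lemma \ref{lem:psh}.

(ii) Put $u(z,\lambda)=U_P(z,\lambda\rho)$ for $\lambda\in\overline\D$. This is a decreasing limit of functions that are continuous on $\C\times\overline\D$ and plurisubharmonic in the interior. So $u$ is upper semicontinuous, and its mean over $|\lambda|=t$ is non-decreasing in $t\in[0,1]$.

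If $|\omega|=1$, multiplying $e$ by $\omega$ multiplies its parameters by $\omega^2$. Hence $u(\omega^dz,\omega^2\lambda)=u(z,\lambda)$. For $|z|=a>0$ this gives
\begin{equation}\label{eq:means}
\int_0^{2\pi}u(z,te^{i\theta})\frac{d\theta}{2\pi}
=\int_0^{2\pi}u(ae^{i\theta},t)\frac{d\theta}{2\pi}
=\log a+\int\log^+\frac{|\zeta|}a\,d\mu_P^{t\rho}(\zeta).
\end{equation}
The first claim follows. For the others, use
\[
|z|^\beta=\beta^2\int_0^\infty\log^+(|z|/a)\,a^{\beta-1}\,da,
\]
and then take $\beta$-th roots and let $\beta\to\infty$.

(iii) Now \eqref{eq:means} is constant in $t\in[0,1]$. So for each $z\ne0$ the subharmonic function $u(z,\cdot)$ is harmonic on $\D$, and $\partial_\lambda\partial_{\bar\lambda}u=0$ as a distribution on $\C\times\D$. The complex Hessian of $u$ is a positive semidefinite matrix of measures. One diagonal entry vanishes, so
\[
\partial_\lambda\partial_{\bar z}u=\partial_z\partial_{\bar\lambda}u=0.
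\]
Thus both $\partial_\lambda$ and $\partial_{\bar\lambda}$ annihilate $\partial_z\partial_{\bar z}u$. For a test function $f$, it follows that
\[
\int f\,d\mu_P^{\lambda\rho}=\frac2\pi\int\partial_z\partial_{\bar z}f(z)\,u(z,\lambda)\,d^2z
\]
is constant for almost every $\lambda\in\D$. By Fubini's theorem it has the mean value property on discs, so it is constant on $\D$.

For $\lambda=1$, semicontinuity gives $u(z,1)\ge\limsup_{t\uparrow1}u(z,t)=u(z,0)$. By \eqref{eq:means} the two sides have equal means over every circle $|z|=a$. They therefore agree almost everywhere, and $\mu_P^\rho=\mu_P^0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psh}]
Write $\Phi=\Phi_\eta$, a smooth function. Let $\mathbf L$ be the matrix inverted in \eqref{eq:inverse}, and write $M=\vp(\mathbf L^{-1})$ as in \eqref{eq:Sigma}. By \eqref{eq:inverse}, the derivative of $\Phi$ in any real parameter is $\dot\Phi=\Tr\vp(\dot{\mathbf L}\mathbf L^{-1})$.

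Let $\partial_\xi$ be the holomorphic derivative in $T_0$ in the direction $\xi$. Then
\begin{equation}\label{eq:levi}
\partial_\xi\Phi=\Tr(\xi G),\qquad
\bar\partial_\xi\partial_\xi\Phi=\eta^2\Tr\vp\big(\xi(L^*L+\eta^2)^{-1}\xi^*(LL^*+\eta^2)^{-1}\big)\ge0.
\end{equation}
If instead $\rho$ varies, Fact \ref{ft:SD} gives
\[
\dot\Phi=-\sum_i\Tr(\dot B_iMB_iM)=-\tfrac12\Tr(\dot\Sigma(M)M).
\]
By \eqref{eq:Sigma}, this is the Hamilton--Jacobi equation
\begin{equation}\label{eq:HJ}
\partial_{\rho_j}\Phi=-\tfrac12\Tr(T_jGT_jG).
\end{equation}
The right side is a holomorphic function of $G$, which is the holomorphic gradient of $\Phi$ in $T_0$.

Fix a point, and let $\xi_j$ be the value of $T_jGT_j$ there. Apply any antiholomorphic derivative $\bar\partial$, in $T_0$ or in $\rho$, to \eqref{eq:HJ}. At the chosen point,
\[
\bar\partial\partial_{\rho_j}\Phi=-\Tr(\xi_j\bar\partial G)=-\bar\partial\partial_{\xi_j}\Phi.
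\]
So the $m$ vectors $\partial_{\rho_j}+\partial_{\xi_j}$ lie in the kernel of the complex Hessian. Modulo these vectors every tangent vector has the form $\partial_\xi$, and on such vectors the Hessian is non-negative by \eqref{eq:levi}.
\end{proof}

\section{Proof of Theorem \ref{thm:positive}}\label{sec:positive}

We use two published results.

\begin{result}[Perron--Frobenius theory; \cite{EHK}]\label{res:PF}
The spectral radius of a map $V\mapsto\sum_jT_jVT_j^*$ on $M_N(\C)$ is an eigenvalue with a positive semidefinite eigenvector. Suppose the $T_j$ are not all zero and have no non-trivial common invariant subspace. Then this eigenvalue is positive, and its eigenspace is spanned by a positive definite matrix.
\end{result}

In the second case the same holds for the adjoint map. The two eigenvectors are not orthogonal, so the eigenvalue is algebraically simple.

\begin{result}[Vol\v ci\v c \cite{Volcic}]\label{res:bertini}
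Let $P$ be a non-constant polynomial. If $z-P$ is reducible for infinitely many $z\in\C$, then $P=f(h)$ for a polynomial $h$ and a one-variable polynomial $f$ of degree at least $2$.
\end{result}

With $T_j=T_j(p)$ as in \eqref{eq:T}, let $\K_p(V)=\sum_jT_jVT_j^*$, and let $r(p)$ be the spectral radius of $\K_p$. Call $p$ a \emph{regular edge point} if $r(p)=1$ and $1$ is an algebraically simple eigenvalue of $\K_p$.

For $s>0$ put $p^{(s)}=(s^{|w|}p_w)_{w\in S}$. Conjugation by $\diag(s^{|u|})_{u\in I}$ takes $sT_j(p)$ to $T_j(p^{(s)})$, so
\begin{equation}\label{eq:scale}
r(p^{(s)})=s^2r(p).
\end{equation}
At $\rho=0$, Fact \ref{ft:boz} gives $\|X^N\|\le|I|(N+1)(\Tr\K_p^N(1))^{1/2}$. Hence, for $\rho=0$,
\begin{equation}\label{eq:outside}
r(p)<1\quad\Longrightarrow\quad X\text{ has spectral radius}<1\text{ and }\vp((1-X)^{-1})=1.
\end{equation}

The argument rests on three lemmas, whose proofs follow that of the theorem.

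\begin{lemma}\label{lem:simple}
If $1-P$ is irreducible, then $r(p)$ is positive and is an algebraically simple eigenvalue of $\K_p$.
\end{lemma}

Fix $\rho\in(0,1]^m$. For $\theta=(p,\lambda)\in\C^S\times(-1,1)$ let $Y=1-P(e)$, where $e$ has parameters $\lambda\rho$. When $Y$ is invertible, put $m_n(\theta)=\vp((Y^*Y)^{-n})$. The next lemma expresses the potential just inside the spectrum through these moments, which are defined outside it.

\begin{lemma}\label{lem:edge}
Let $p_0$ be a regular edge point. On a connected neighbourhood $\Theta$ of $(p_0,0)$ there are real-valued, real analytic functions $F_0(\theta)$, $t(\theta)$ and
\[
k(\theta,t)=\sum_{i\ge0}k_i(\theta)t^i\qquad(|t|<t_0)
\]
with the following properties.
\begin{enumerate}
\item[(a)] $\partial_tk>0$, $k(\theta,t(\theta))=0$, and $t(p,0)$ has the same sign as $r(p)-1$.
\item[(b)] If $t(\theta)\le0$, then $2\log\Delta(Y)=F_0(\theta)$. If $t(\theta)\ge0$, then $2\log\Delta(Y)$ equals
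\[
F_1(\theta):=F_0(\theta)-\int_0^{t(\theta)}k(\theta,t)\,dt.
\]
\item[(c)] If $Y$ is invertible, then $v\mapsto vk(\theta,v^2)$ is the compositional inverse of the series $\sum_{n\ge1}(-1)^{n-1}m_n(\theta)\eta^{2n-1}$.
\end{enumerate}
\end{lemma}

Note that $F_1$ is defined and real analytic on all of $\Theta$.

\begin{lemma}\label{lem:detect}
Suppose $S$ has a hidden square and $p_0$ is a regular edge point with positive coordinates. Then $F_0(p_0/z,\lambda)$ and $F_1(p_0/z,\lambda)$ are not both independent of $\lambda$ on a neighbourhood of $(z,\lambda)=(1,0)$ in $\R^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
(i) Let $d=\deg P$. The matrix $\sum_jT_j\otimes T_j$ of $\K_p$ has non-negative entries that are non-decreasing in $p$. It is not nilpotent, so $r(p)>0$. Comparing entries and using \eqref{eq:scale},
\[
r(p/z)\le|z|^{-2/d}r(p)\qquad(|z|\ge1).
\]
This holds for every positive $p$. So $r(p/z)$ decreases strictly and continuously from $\infty$ to $0$ as $z$ runs through $(0,\infty)$. Multiplying $P$ by a positive constant, we may assume $r(p)=1$.

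We check that then $z_+=1$. By \eqref{eq:outside}, $z_+\le1$. Suppose $z_+<1$. Then $\sum_kP(c)^k$ converges in norm. Its coefficient of $w(c)$ is $(T_w)_{oo}$, so $\sum_w(T_w)_{oo}^2<\infty$. Every $u\in I$ lies on a cycle of positive weight through $o$. Hence $\sum_w(T_w)_{uu'}^2<\infty$ for all $u,u'\in I$. This gives $\K_p^N(1)\to0$, contradicting $r(p)=1$.

By Lemma \ref{lem:simple}, $p$ is a regular edge point. By Lemma \ref{lem:detect}, for some $i\in\{0,1\}$ and $l\ge1$ the analytic function $z\mapsto\partial_\lambda^lF_i(p/z,0)$ is not identically zero. Choose $z$ near $1$ where it is non-zero, with $z>1$ if $i=0$ and $z<1$ if $i=1$. For small $\lambda$, Lemma \ref{lem:edge} gives
\[
U_P(z,\lambda\rho)=\log z+\tfrac12F_i(p/z,\lambda).
\]
This is a non-constant analytic function of $\lambda$, which proves (i).

(ii) Write $P=Q^k$ with $Q$ homogeneous and $k$ maximal. Each coefficient of $P$ is a single product of coefficients of $Q$. So we may replace the coefficients of $Q$ by their absolute values. The monomials of $Q$ generate a subgroup containing $S$, and hence have a hidden square.

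If $Q=f(h)$, comparison of leading terms shows that $Q$ is a $(\deg f)$-th power. By maximality, $\deg f=1$. Result \ref{res:bertini} now shows that $z-Q$ is irreducible for some $z\ne0$, and by homogeneity for all $z\ne0$. So (i) applies to $Q$.

Suppose $|z|$ had the same distribution under $\mu_P^\rho$ and $\mu_P^0$. By Fact \ref{ft:brown} the same would hold for $Q$. Theorem \ref{thm:psh}(iii) would give $\mu_Q^{\lambda\rho}=\mu_Q^0$ for all $\lambda\in[0,1]$, contradicting (i).
\end{proof}

We turn to the lemmas. The first is an instance of the correspondence between factorizations and submodules over a free algebra \cite{Cohn}; here is a direct argument.

\begin{proof}[Proof of Lemma \ref{lem:simple}]
Define linear maps $D_j$ on polynomials by
\begin{equation}\label{eq:D}
f-f(0)(1-P)=\sum_jx_jD_jf.
\end{equation}
Let $\iota$ be the linear map from row vectors in $\C^I$ to polynomials given by
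\[
\iota(o)=1,\qquad \iota(u)=\sum_{|w|\ge1,\ uw\in S}p_{uw}w\quad(u\ne o).
\]
From \eqref{eq:T}, $\iota(yT_j)=D_j\iota(y)$. So $\ker\iota$ is invariant. Its vectors have $o$-coordinate zero, so the $T_j$ are jointly nilpotent on it. The image $\mathcal V$ of $\iota$ consists of polynomials of degree less than $\deg P$. It is the smallest $D_j$-invariant space containing $1$, and some $D_j1$ is non-zero.

Let $\mathcal N\subset\mathcal V$ be a non-zero invariant subspace, and take a non-zero $f\in\mathcal N$ of least degree. If $f(0)=0$, then \eqref{eq:D} gives a non-zero $D_jf$ of smaller degree. So we may assume $f(0)=1$.

Every $g\in\mathcal N$ is a left multiple of $f$. Indeed, $g'=g-g(0)f$ equals $\sum_jx_jD_jg'$, where $D_jg'\in\mathcal N$ has smaller degree than $g$, and induction applies. Now \eqref{eq:D} shows that $1-P$ is a left multiple of $f$. Since $\deg f<\deg P$, irreducibility forces $f=1$. Thus $\mathcal N=\mathcal V$.

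The $T_j$ are therefore simultaneously block triangular, with one jointly nilpotent diagonal block and one irreducible non-zero block. Only the latter contributes non-zero eigenvalues to $\sum_jT_j\otimes\bar T_j$. Result \ref{res:PF} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edge}]
Let $\theta_0=(p_0,0)$ and $\K=\K_{p_0}$, and let $E$ be the matrix unit at $(o,o)$. Take non-zero $V_+,V_+'\ge0$ fixed by $\K$ and $\K^*$ respectively. If $(V_+)_{oo}=0$, then row and column $o$ of $V_+$ vanish. Since the $T_j$ are strictly triangular on $I\setminus\{o\}$, iterating $V_+=\K V_+$ would give $V_+=0$. The same applies to $V_+'$. So we may normalize $(V_+)_{oo}=(V_+')_{oo}=1$. Algebraic simplicity gives $\Tr(V_+V_+')>0$.

\emph{Step 1: the Dyson equation.} For $\eta>0$ put
\[
F(\theta,\eta)=\vp\big(\log(Y^*Y+\eta^2)\big),\qquad
v(\theta,\eta)=\tfrac12\partial_\eta F=\eta\,\vp\big((Y^*Y+\eta^2)^{-1}\big)>0,
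\]
and
\[
\mathbf L=\begin{pmatrix}1-X&-\eta E\\\eta E&1-X^*\end{pmatrix}.
\]
The Schur complement of $\mathbf L$ at the two copies of $o$ is $\left(\begin{smallmatrix}Y&-\eta\\\eta&Y^*\end{smallmatrix}\right)$. So $\mathbf L$ is invertible. Write $M(\theta,\eta)=\vp(\mathbf L^{-1})$ as in \eqref{eq:Sigma}. By Fact \ref{ft:SD} and \eqref{eq:inverse}, it solves
\begin{equation}\label{eq:dyson}
\left[\begin{pmatrix}1&-\eta_1E\\\eta_2E&1\end{pmatrix}-\Sigma(M)\right]M=1,\qquad V_{oo}=V'_{oo}=v,
\end{equation}
with $\eta_1=\eta_2=\eta$ and $v=v(\theta,\eta)$.

\emph{Step 2: solving in terms of $v$.} Regard \eqref{eq:dyson} as a square system for the complex unknowns $(M,\eta_1,\eta_2)$, with parameters $(\theta,v)$. At $(\theta_0,0)$ it has the solution $(1,0,0)$. The kernel of the linearized system is given by $\delta G=\delta G'=0$ and
\[
(1-\K)\delta V=\delta\eta_1E,\qquad(1-\K^*)\delta V'=\delta\eta_2E,\qquad\delta V_{oo}=\delta V'_{oo}=0.
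\]
Pairing the first equation with $V_+'$ gives $\delta\eta_1=0$. Then $\delta V\in\C V_+$, so $\delta V=0$. Likewise $\delta\eta_2=0$ and $\delta V'=0$.

By the implicit function theorem, for $\theta\in\Theta$ and $|v|\le\epsilon$ there is a unique solution in a fixed open neighbourhood $\mathcal M$ of $(1,0,0)$, and it is analytic in $(\theta,v)$. Denote its component $\eta_1$ by $h(\theta,v)$.

At $\theta_0$ the linearized system shows that, to first order in $v$, $V=vV_+$, $V'=vV_+'$ and $\eta_1=\eta_2=0$. Put $B=\eta_1E+\K V$ and $B'=\eta_2E+\K^*V'$. Since $\lambda=0$, equation \eqref{eq:dyson} gives $V=B(1+B'B)^{-1}$. Thus
\[
(1-\K)V-\eta_1E=-v^3V_+V_+'V_++O(v^4).
\]
Pairing with $V_+'$,
\begin{equation}\label{eq:cubic}
h(\theta_0,v)=v^3\Tr\big((V_+V_+')^2\big)+O(v^4),
\end{equation}
and the coefficient of $v^3$ is positive.

\emph{Step 3: this is the true solution.} By \eqref{eq:cubic} we may decrease $\epsilon$, and then choose $\Theta$ and $\eta_0>0$ small, so that $|h|>\eta_0$ on $\Theta\times[\epsilon/2,\epsilon]$. Let $\Omega$ be the set of $(\theta,\eta)\in\Theta\times(0,\eta_0)$ such that
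\[
(M(\theta,\eta),\eta,\eta)\in\mathcal M\qquad\text{and}\qquad v(\theta,\eta)<\epsilon.
\]
This set is open. On $\Omega$ the true solution coincides with the local one, so
\begin{equation}\label{eq:h}
h(\theta,v(\theta,\eta))=\eta,
\end{equation}
which forces $v(\theta,\eta)<\epsilon/2$. By continuity, $\Omega$ is therefore also relatively closed. By \eqref{eq:scale}, $\Theta$ contains points $(p,0)$ with $r(p)<1$. For these, \eqref{eq:outside} shows that $M\to1$ and $v\to0$ as $\eta\downarrow0$. So $\Omega$ is non-empty, and \eqref{eq:h} holds on all of $\Theta\times(0,\eta_0)$.

When $Y$ is invertible, $v(\theta,\eta)$ is given for small $\eta$ by the series in (c), and $h(\theta,\cdot)$ is its inverse. Hence $h$ is real and odd in $v$ for an open set of $\theta$, and by analyticity for all $\theta\in\Theta$. Write $h(\theta,v)=vk(\theta,v^2)$. This proves (c).

\emph{Step 4: the potential.} By \eqref{eq:cubic}, $k_0(\theta_0)=0<k_1(\theta_0)$. Shrink the neighbourhoods so that $\partial_tk>0$ and $k(\theta,\cdot)$ has a unique zero $t(\theta)$. This zero is analytic in $\theta$, and its sign is opposite to that of $k_0(\theta)$.

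For $p$ near $p_0$, $r(p)$ is a simple eigenvalue and is analytic in $p$. If $r(p)<1$, then
\[
\frac1{k_0(p,0)}=m_1(p,0)=\sum_w|(T_w)_{oo}|^2=\big((1-\K_p)^{-1}E\big)_{oo}=\frac{a(p)}{1-r(p)}+b(p).
\]
Here $a$ and $b$ are analytic near $p_0$, and $a(p_0)=1/\Tr(V_+V_+')>0$. By analytic continuation, $k_0(p,0)$ is $1-r(p)$ times a positive function near $p_0$. This proves (a).

Finally, with $v=v(\theta,\eta)$, equation \eqref{eq:h} shows that
\[
F_0(\theta):=F(\theta,\eta)-2\eta v+\int_0^{v^2}k(\theta,t)\,dt
\]
has zero derivative in $\eta$. Fixing $\eta>0$ shows that $F_0$ is analytic in $\theta$. Since $vk(\theta,v^2)=\eta>0$, we have $v^2>\max(t(\theta),0)$, and $v^2\to\max(t(\theta),0)$ as $\eta\downarrow0$. Taking this limit gives (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:detect}]
Consider all functions at $\theta=(p_0/z,\lambda)$, with $(z,\lambda)$ in a small rectangle around $(1,0)$. We saw in the proof of Theorem \ref{thm:positive}(i) that $r(p_0/z)$ is strictly decreasing. So $t(z,0)=0$ only for $z=1$.

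\emph{Step 1: expansion of the moments.} Fix $z>1$. By \eqref{eq:outside} and upper semicontinuity of the spectral radius, for small $\lambda$,
\[
Y^{-1}=\sum_N(X^N)_{oo}=\sum_N\sum_{|w|=N}R_w\,w(e),
\]
with geometric convergence in norm. Here $R_w=(T_w)_{oo}$ is the sum, over all factorizations of $w$ into words of $S$, of the product of the corresponding coordinates of $p_0/z$. Thus $R_w>0$ exactly when $w$ is a possibly empty product of words of $S$. Also
\begin{equation}\label{eq:super}
R_{uwu'}\ge R_uR_wR_{u'}.
\end{equation}

Expand $m_n=\vp((Y^{-1}Y^{-*})^n)$ by Fact \ref{ft:wick}. For $\lambda\ge0$ all terms are non-negative and may be rearranged. We get $m_n=\sum_lm_{n,l}(z)\lambda^l$, where
\begin{equation}\label{eq:mnl}
m_{n,l}(z)=\sum_{w_1,\dots,w_{2n}}\ \sum_\pi\rho^\pi\prod_{i=1}^{2n}R_{w_i}.
\end{equation}
The inner sum runs over admissible pairings $\pi$ of $w_1w_2^*\cdots w_{2n-1}w_{2n}^*$ with exactly $l$ like pairs, and $\rho^\pi>0$ is the product of the $\rho_j$ over those pairs. In particular $m_{1,0}=\sum_uR_u^2$.

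Whether $m_{n,l}$ is positive does not depend on $z$. Every $S$-word has the above form if empty $w_i$ are allowed. So Lemma \ref{lem:pairing} gives some $n,l\ge1$ with $m_{n,l}>0$. Choose $n$ minimal, and then $l\ge1$ minimal.

\emph{Step 2: a lower bound.} We claim that there is $\gamma>0$ with
\begin{equation}\label{eq:lower}
m_{n,l}(z)\ge\gamma\,m_{1,0}(z)^{2n}\qquad\text{for all $z>1$ near $1$}.
\end{equation}
Fix a positive term $(w_1,\dots,w_{2n},\pi)$ of \eqref{eq:mnl}. For arbitrary monomials $u_1,\dots,u_{2n}$, with $u_0=u_{2n}$, put
\[
w_i'=u_{i-1}w_iu_i\quad(i\text{ odd}),\qquad w_i'=u_iw_iu_{i-1}\quad(i\text{ even}).
\]
The new word is
\[
u_0\,w_1\,(u_1u_1^*)\,w_2^*\,(u_2^*u_2)\,w_3\cdots w_{2n}^*\,u_0^*.
\]
Extend $\pi$ by joining each letter of each $u_i$ to its mirror image. This gives another term of \eqref{eq:mnl}, with the same like pairs.

Different choices of $(u_i)$ give different terms. Indeed, the first letter belonging to a like pair lies in the $i$-th block for a fixed $i$, and its position in that block determines $|u_{i-1}|$. The lengths of the $w_k'$ then determine all $|u_k|$, and hence all $u_k$. Summing over $(u_i)$ and using \eqref{eq:super},
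\[
m_{n,l}\ge\rho^\pi\Big(\prod_iR_{w_i}\Big)\Big(\sum_uR_u^2\Big)^{2n}.
\]
The finitely many $R_{w_i}$ stay bounded below as $z\downarrow1$. This proves \eqref{eq:lower}.

\emph{Step 3: passing to the edge.} Inverting the series in Lemma \ref{lem:edge}(c) gives $k_0=1/m_1$ and, for $i\ge2$,
\[
k_{i-1}=(-1)^i\frac{m_i}{m_1^{2i}}+(\text{a function of }m_1,\dots,m_{i-1}).
\]
By the choice of $n$ and by analyticity, the $k_i$ with $i<n-1$ do not depend on $\lambda$. For $z>1$, the coefficient of $\lambda^l$ in $k_{n-1}$ is $(-1)^nm_{n,l}/m_{1,0}^{2n}$; when $n=1$ this uses the minimality of $l$. Let $z\downarrow1$ and apply \eqref{eq:lower}:
\begin{equation}\label{eq:nonzero}
\partial_\lambda^lk_{n-1}(1,0)\ne0.
\end{equation}

Suppose now that both $F_0$ and $F_1$ are independent of $\lambda$. Then so is
\[
F_0-F_1=\int_0^{t(z,\lambda)}k(z,\lambda,t)\,dt.
\]
By Lemma \ref{lem:edge}(a), this integral vanishes exactly when $t(z,\lambda)=0$. Hence, for every small $\lambda$, $t(z,\lambda)=0$ if and only if $z=1$. Differentiate the integral in $\lambda$. The integrand vanishes at the upper limit, so
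\[
0=\sum_{i\ge n}\partial_\lambda k_{i-1}(z,\lambda)\,\frac{t(z,\lambda)^i}{i}.
\]
For $z\ne1$ divide by $t(z,\lambda)^n$, and let $z\to1$. We obtain $\partial_\lambda k_{n-1}(1,\lambda)=0$ for all small $\lambda$, contradicting \eqref{eq:nonzero}.
\end{proof}

\section{Proof of Theorem \ref{thm:dichotomy}}\label{sec:dichotomy}

We shall pass from positive to complex coefficients by analytic continuation along the spectral edge. The following lemma supplies enough regular edge points.

\begin{lemma}\label{lem:noncomposite}
If the monomials $w$ and $w'$ do not commute, then $z-w-w'$ is irreducible for some $z\ne0$.
\end{lemma}

We use the elementary fact that the monomials commuting with a non-empty monomial $u$ are the powers of the shortest root of $u$.

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Part (i) follows from Theorem \ref{thm:matrix}, because the $*$-distribution determines the Brown measure. For (ii), fix $\rho=(1,\dots,1)$ and a word $w\in S$ of maximal length $d$.

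\emph{Case I: all words of $S$ commute with $w$.} They are then powers of one monomial $u$, and $P=f_p(u)$ with $f_p$ depending linearly on $p$. Some power of $u$ contains the square of a letter, so $w^2$ does too. By Theorem \ref{thm:positive}(ii), $\mu_w^\rho\ne\mu_w^0$. Hence these two measures differ in some moment $\int z^a\bar z^b$. By Fact \ref{ft:brown}, the difference between this moment of $\mu_P^\rho$ and of $\mu_P^0$ is a polynomial in $(p,\bar p)$. It is non-zero at $P=w$, so its zero set is null.

\emph{Case II: some $w'\in S$ does not commute with $w$.} Let
\[
\mathcal I=\{p\in\C^S:\ \deg P=d\text{ and }1-P\text{ is irreducible}\}.
\]
For $0<a<d$, multiplication of polynomials of degrees at most $a$ and $d-a$ is a morphism of projective varieties, so it has closed image. Therefore $\mathcal I$ is Zariski open. It is non-empty by Lemma \ref{lem:noncomposite}. So $\mathcal I$ is connected and contains vectors with positive coordinates.

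By Lemma \ref{lem:simple}, $r$ is positive and real analytic on $\mathcal I$. The set $\mathcal I$ is invariant under $p\mapsto p^{(s)}$. By \eqref{eq:scale}, the map $p\mapsto p^{(s)}$ with $s=r(p)^{-1/2}$ sends $\mathcal I$ continuously onto
\[
\mathcal E=\{p\in\mathcal I:\ r(p)=1\}.
\]
Thus $\mathcal E$ is a connected set of regular edge points, and it contains a positive vector.

At each point of $\mathcal E\times\{0\}$, Lemma \ref{lem:edge} provides analytic germs $F_0$ and $F_1$. These germs are unique, since they agree with $2\log\Delta(Y)$ on open sets accumulating at the point. By the identity theorem, the set of points of $\mathcal E$ at which both germs are independent of $\lambda$ is open and closed in $\mathcal E$. By Lemma \ref{lem:detect} it omits the positive vector. So it is empty.

Let $\mathcal B$ be the set of $p$ for which $P$ forgets the correlations. Cover $\mathcal E$ by countably many open balls $O$ on which Lemma \ref{lem:edge} applies. For each $O$, some derivative $\partial_\lambda^lF_i(p,0)$ with $l\ge1$ is a non-zero real analytic function on $O$. It vanishes on $\mathcal B\cap O\cap\{r<1\}$ if $i=0$, and on $\mathcal B\cap O\cap\{r>1\}$ if $i=1$. Hence, for each $O$, at least one of these two sets is null. Let $\mathcal Z$ be the union of the null sets obtained in this way.

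Almost every ray $\{\sigma p:\sigma>0\}$ has the following three properties.
\begin{enumerate}
\item[(1)] It lies in $\mathcal I$. This is because the complement of $\mathcal I$ is algebraic, of real codimension at least two.
\item[(2)] The function $r$ is unbounded on it. Indeed, $\Tr T_w$ is a non-constant polynomial in $p$. Also $\|T_w^N\|^2\le\Tr\K_p^{Nd}(1)$ for all $N$, which gives $|\Tr T_w|\le|I|\,r(p)^{d/2}$.
\item[(3)] It meets $\mathcal Z$ in a set of length zero, by Fubini's theorem.
\end{enumerate}
On such a ray $r$ is analytic, and it tends to $r(0)=0$ at the origin. So $r-1$ changes sign at some point, which lies in one of the balls $O$. The ray then contains an interval in $O\cap\{r<1\}$ and an interval in $O\cap\{r>1\}$. By (3), it is not contained in $\mathcal B$. But $\mathcal B$ is invariant under multiplication by positive scalars, so the ray is disjoint from $\mathcal B$. Hence $\mathcal B$ is null.
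\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noncomposite}]
Assume $|w|\ge|w'|$. By Result \ref{res:bertini} it suffices to rule out $w+w'=f(h)$ with $k=\deg f\ge2$. If the leading homogeneous part of $h$ has $s$ monomials, then that of $f(h)$ has $s^k$. So $s=1$ and $|w'|<|w|$. After rescaling, $f$ is monic, $h$ has leading part a monomial $u$, and $w=u^k$.

Let $\mathcal C$ be the algebra spanned by the monomials commuting with $u$. Write $h=h_0+h_1$, where $h_0\in\mathcal C$ and no monomial of $h_1$ lies in $\mathcal C$. Since $w'\notin\mathcal C$, we have $h_1\ne0$. Let $g$ be the leading homogeneous part of $h_1$, so that $\deg g<|u|$. Then
\[
f(h)-f(h_0)=\sum_{i=0}^{k-1}u^igu^{k-1-i}+\text{terms of lower degree}.
\]
The left side belongs to $w'+\mathcal C$, and no word $u^iyu^{k-1-i}$, with $y$ a monomial of $g$, lies in $\mathcal C$. So it is enough to show that two of these words survive in the sum.

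Suppose $yu^{k-1}=u^iy'u^{k-1-i}$ with $i\ge1$, where $y,y'$ are monomials of $g$. Then $yu^i=u^iy'$. So $y$ is a prefix of $u$, and $y'\ne y$ because $y$ does not commute with $u$. As $|y'|=|y|$, the word $y'$ is not a prefix of $u$, and so $y'u^{k-1}$ takes part in no such coincidence. In every case, therefore, some word with $i=0$ occurs exactly once in the sum. By symmetry, so does some word with $i=k-1$. Since $k\ge2$, these are two different words.
\end{proof}

\begin{remark}\label{rem:exception}
Let $B$ be an antisymmetric $3\times3$ matrix with non-zero off-diagonal entries, and put
\[
Q=\sum_{i,j\le3}B_{ij}x_ix_j,\qquad P=x_4Q.
\]
The monomials of $P$ include those of \eqref{eq:example}, so they have a hidden square. Nevertheless $P$ forgets the correlations.

To see this, apply the formula for free cumulants of products \cite[Theorem 11.12]{NS}. The alternating cumulants of $Q(e)$ and $Q(e)^*$ of order $2n$ equal $\Tr((BB^*)^n)$. Those of order $2n+1$ equal $\sum_i\rho_i(B(B^*B)^n)_{ii}$ or its conjugate. They vanish, because $B(B^*B)^n$ is antisymmetric. The alternating cumulants of $e_4$ and $e_4^*$ likewise vanish in odd order and do not depend on $\rho$.

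A word in $P,P^*$ is a walk on a directed $2$-cycle with edges $x_4$ and $Q$, where adjoints traverse the edges backwards. In its moment--cumulant expansion, an interval block crosses one edge back and forth, so it is alternating. It contributes only if its length is even, and deleting it then leaves another walk. By induction only even alternating cumulants occur. Hence the $*$-distribution of $P(e)$ does not depend on $\rho$. So the exceptional set in Theorem \ref{thm:dichotomy}(ii) cannot be removed, and positivity cannot be dropped from Theorem \ref{thm:positive}.
\end{remark}

\end{document}
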